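# STRONG SOLUTIONS OF GENERALIZED VECTOR VARIATIONAL INEQUALITIES WITH PSEUDOMONOTONE AND HEMICONTINUOUS OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Z$ be Banach spaces, $C\ne Z$ a closed convex cone in $Z$ with nonempty interior, and $K\subset X$ a weakly compact convex set. Let $T:K\to 2^{L(X,Z)}$ be $C$-pseudomonotone and upper hemicontinuous, with compact convex values. We ask whether there are $\hat x\in K$ and $\hat y\in T(\hat x)$ such that
$$\hat y(z-\hat x)\notin-\operatorname{int}C,\qquad \forall z\in K.$$
We show that the answer is negative in general. In our counterexample $K$ is a norm compact subset of a Hilbert space and $Z=C[0,1]$. The answer is positive for two criteria, provided that $K$ is separable or has nonempty interior. It is also positive for finite-dimensional $X$, provided that every segment of weak solutions contains a point at which $T$ is upper semicontinuous. Neither existence theorem assumes anything about a scalarization of $T$.

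## 1. Introduction

Let $X$ and $Z$ be real Banach spaces and $L(X,Z)$ the space of bounded linear operators between them. Fix a closed convex cone $C\neq Z$ with nonempty interior. For $a\in Z$ we write $a>0$ if $a\in\operatorname{int}C$, and $a<0$ if $-a>0$. The negation of $a<0$ is written $a\not<0$.

A nonempty convex set $K\subset X$ and a multifunction $T:K\to2^{L(X,Z)}$ give rise to three problems.

(V) Find $\hat x\in K$ such that $\ \exists \hat y\in T(\hat x),\ \forall z\in K:\ \hat y(z-\hat x)\not<0$.

(W) Find $\hat x\in K$ such that $\ \forall z\in K,\ \exists y\in T(\hat x):\ y(z-\hat x)\not<0$.

(M) Find $\hat x\in K$ such that $\ \forall z\in K,\ \forall y\in T(z):\ y(z-\hat x)\not<0$.

Their solution sets $S_V$, $S_W$ and $S_M$ consist of the *strong*, *weak* and *Minty* solutions. (Some authors use "strong" for a different problem, in which $\operatorname{int}C$ is replaced by $C\setminus\{0\}$; see Ceng, Lin and Yao (2007).)

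Problems (V) and (W) coincide when $T$ is single-valued. By the minimax theorem, they also coincide when $Z=\mathbb R$ and $T$ has compact convex values. For several criteria that argument fails, since the complement of $-\operatorname{int}C$ is not convex.

Weak solutions are well understood. If $K$ is compact and $T$ is $C$-pseudomonotone and upper hemicontinuous with compact values, the KKM lemma gives $S_W=S_M\ne\emptyset$. Results of this kind are in Lin, Yang and Yao (1997) and Konnov and Yao (1997), and for quasimonotone operators in Daniilidis and Hadjisavvas (1996).

Strong solutions were studied by Konnov and Yao (1997), Ansari and Yao (1999), and Kien, Wong and Yao (2008). The last paper is our starting point. Its monotonicity hypothesis, *star-pseudomonotonicity*, says in our setting that $u^*\circ T$ is pseudomonotone for a given positive functional $u^*\neq0$. To our knowledge, all published theorems on strong solutions for merely hemicontinuous multifunctions rest on such a scalarization, or on a monotonicity condition that provides one.

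We address the question of whether the hypotheses that give weak solutions also give strong ones, when the values of $T$ are convex.

* **In general they do not** (Theorem 5.1). We construct a counterexample on a norm compact set, with values in a norm compact set of compact operators. Its weak solution set contains no segment.
* **With two criteria they do** (Theorem 3.1), on every weakly compact convex set that is separable or has nonempty interior. The proof shows that, if there were no strong solution, a minimal part of $T$ would have a quasimonotone scalarization.
* **For finite-dimensional $X$ they do** (Theorem 4.1), for every cone, provided that every segment in $S_W$ contains a point of upper semicontinuity of $T$.

The counterexample uses infinitely many criteria. The case $3\le\dim Z<\infty$ remains open outside the scope of Theorem 4.1, and we do not know whether the condition on segments in that theorem can be dropped.

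Section 2 collects the tools. Sections 3 and 4 contain the existence theorems, and Section 5 contains the counterexample.

## 2. Preliminaries

Unless stated otherwise, $K$ is nonempty, convex and weakly compact, and $L(X,Z)$ carries the topology of pointwise convergence. Segments are nondegenerate. We put $T(x)v=\{yv:y\in T(x)\}$.

**Definition 2.1.** (a) $T$ is *upper hemicontinuous* if its restriction to each segment in $K$ is upper semicontinuous (u.s.c.).

(b) $T$ is *$C$-pseudomonotone* if, for all $x,z\in K$, $y\in T(x)$ and $y'\in T(z)$, the relation $y(z-x)\not<0$ implies $y'(z-x)\not<0$. Equivalently, for all such $x,z,y,y'$,
$$y(z-x)>0\ \Longrightarrow\ y'(z-x)>0. \tag{1}$$

(c) A multifunction $A:K\to2^{X^*}$ is *quasimonotone* if there are no $x^*\in A(x)$ and $z^*\in A(z)$ with both $\langle x^*,z-x\rangle>0$ and $\langle z^*,x-z\rangle>0$.

We work with the following conditions.

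(i) $T(x)$ is nonempty, convex and compact for each $x\in K$.

(ii) $T$ is upper hemicontinuous.

(iii) $T$ is $C$-pseudomonotone.

Under (i) and (ii), the graph of $T$ over a segment is compact and connected. In particular, any choice $y_\tau\in T(x+\tau v)$ has a cluster point in $T(x)$ as $\tau\downarrow0$. This gives $S_M\subset S_W$, and (iii) gives the reverse inclusion.

Let $C^*$ be the cone of continuous linear functionals that are nonnegative on $C$. Fix $c\in\operatorname{int}C$. Then $B=\{u\in C^*:\langle u,c\rangle=1\}$ is a weak* compact convex base of $C^*$, and its elements are positive on $\operatorname{int}C$. Hence, for $u\in B$ and $\hat y\in T(\hat x)$,
$$\big[\langle u,\hat y(z-\hat x)\rangle\ge0,\ \forall z\in K\big]\ \Longrightarrow\ \hat x\in S_V. \tag{2}$$

We need a variant of the inner points of Hadjisavvas and Schaible (1996). For $p\in K$, consider the subspace
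$$X_p=\{v\in X: p\pm\varepsilon v\in K\text{ for some }\varepsilon>0\}.$$
Let $K^\circ$ be the set of $p\in K$ for which $X_p$ is dense in $\operatorname{span}(K-K)$.

**Proposition 2.2.** *If $K$ is separable or has nonempty interior, then $K^\circ\ne\emptyset$. If $p\in K^\circ$, $x\in K$ and $0<\tau\le1$, then $x+\tau(p-x)\in K^\circ$.*

*Proof.* Interior points belong to $K^\circ$. If $(p_k)_{k\geq1}$ is dense in $K$, put $p=\sum_k2^{-k}p_k$. For each $k$ we have $p=2^{-k}p_k+(1-2^{-k})p_k'$ with $p_k'\in K$. So $p_k-p\in X_p$, and $p\in K^\circ$. The last assertion follows from $X_p\subset X_{x+\tau(p-x)}$. $\square$

When there is no strong solution, (1) extends in a weakened form to the closed cone.

**Proposition 2.3.** *Assume (i)–(iii) and $S_V=\emptyset$. Let $x\in K$, $z\in K^\circ$ and $v=z-x$. If $T(x)v$ meets $C$, then $T(z)v$ meets $C$.*

*Proof.* Let $y\in T(x)$ satisfy $yv\in C$. Since $x\notin S_V$, there is $z_0\in K$ with $y(x-z_0)>0$. By density there is $q\in X_z$ with $yq>0$. For small $\varepsilon>0$ we have $z+\varepsilon q\in K$ and $y(v+\varepsilon q)>0$. Pick $y_\varepsilon\in T(z+\varepsilon q)$. By (1), $y_\varepsilon(v+\varepsilon q)>0$. A cluster point $y'\in T(z)$ of $(y_\varepsilon)$ satisfies $y'v\in C$. $\square$

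We quote three known results in the forms that we need.

**Theorem 2.4** (Aussel and Hadjisavvas, 2004). *Let $A:K\to2^{X^*}$ be quasimonotone and weak\* upper hemicontinuous, with nonempty convex weak\* compact values. Then there are $\hat x\in K$ and $x^*\in A(\hat x)$ such that $\langle x^*,z-\hat x\rangle\ge0$ for all $z\in K$.*

**Theorem 2.5** (Sion, 1958). *Let $P$ and $D$ be nonempty convex sets in topological vector spaces, with $D$ compact. If $g:P\times D\to\mathbb R$ is continuous and affine in each variable, then $\inf_P\max_Dg=\max_D\inf_Pg$.*

**Theorem 2.6** (Uspenskij, 1998). *Let $P$ be a finite-dimensional compact metric space and $Y$ a topological space. A multifunction $P\to2^Y$ with open graph and nonempty contractible values has a continuous selection.*

## 3. Existence of solutions in case of two criteria

**Theorem 3.1.** *Let $\dim Z\le2$, and let $K$ be a weakly compact convex set with $K^\circ\neq\emptyset$, for instance one that is separable or has nonempty interior. If $T$ satisfies (i)–(iii), then $S_V\ne\emptyset$.*

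The proof uses minimal convex-valued u.s.c. maps, a device from differentiability theory; see Borwein and Moors (1997).

*Proof.* Suppose that $S_V=\emptyset$. Choose $u\in B$ with
$$\ker u\subset C\cup(-C). \tag{3}$$
If $\dim Z=2$, a functional supporting $C$ at a nonzero boundary point has this property. If $\dim Z=1$, then (3) is trivial.

*Step 1. Passage to a minimal operator.* Consider the multifunctions contained in $T$ that satisfy (i) and (ii). The pointwise intersection of a chain of them satisfies (i). Its graph over each segment is compact, so it also satisfies (ii). By Zorn's lemma there is a minimal one. It inherits (iii) and has no strong solution, so we may assume that $T$ itself is minimal.

Let $O$ be a relatively norm open subset of $K$, and let $b\in K$. We claim:

(∗) *If $\langle u,y(b-a)\rangle>0$ for some $a\in O$ and $y\in T(a)$, then there is $a'\in O$ such that $\langle u,y'(b-a')\rangle>0$ for all $y'\in T(a')$.*

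Suppose not, and define
$$T'(x)=\begin{cases}\{y\in T(x):\langle u,y(b-x)\rangle\le0\},&x\in O,\\ T(x),&x\notin O.\end{cases}$$
Then $T'$ satisfies (i). Its graph over a segment is obtained from that of $T$ by removing a relatively open set, so it is compact. Thus $T'$ satisfies (ii). Since $T'(a)\ne T(a)$, this contradicts minimality.

*Step 2. The operator $u\circ T$ is quasimonotone.* Suppose that there are $y_a\in T(a)$ and $y_b\in T(b)$ with
$$\langle u,y_a(b-a)\rangle>0,\qquad\langle u,y_b(a-b)\rangle>0.$$
Apply (∗) with $O=\{x\in K:\langle u,y_b(x-b)\rangle>0\}$. This gives a point $a'$ such that $\langle u,y_b(a'-b)\rangle>0$ and such that $b$ belongs to
$$O'=\Big\{x\in K:\min_{y\in T(a')}\langle u,y(x-a')\rangle>0\Big\}.$$
The set $O'$ is relatively open, because $T(a')$ is norm bounded by the uniform boundedness principle. Apply (∗) again, with $O'$, $b$, $a'$ in place of $O$, $a$, $b$. We obtain $b'\in O'$ such that, with $d=b'-a'$,
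$$\langle u,yd\rangle>0\quad\forall y\in T(a'),\qquad\langle u,yd\rangle<0\quad\forall y\in T(b'). \tag{4}$$

Take $p\in K^\circ$, and replace $a'$ and $b'$ by $a'+\varepsilon(p-a')$ and $b'+\varepsilon(p-b')$. This multiplies $d$ by $1-\varepsilon$, and by (ii) it preserves (4) for small $\varepsilon>0$. So we may assume that $a',b'\in K^\circ$.

The graph of $T$ over $[a',b']$ is connected. Hence there are $x$ strictly between $a'$ and $b'$, and $y\in T(x)$, with $\langle u,yd\rangle=0$. By (3), either $yd\in C$ or $y(-d)\in C$. By Proposition 2.3, $T(b')d$ meets $C$ in the first case, and $T(a')(-d)$ meets $C$ in the second. Both contradict (4).

*Step 3. Conclusion.* Theorem 2.4 now applies to $u\circ T$. By (2) it yields a strong solution, a contradiction. $\square$

**Corollary 3.2.** *Let $X$ be reflexive and $\dim Z\le2$. Let $K$ be a closed convex set, possibly unbounded, that is separable or has nonempty interior. Assume (i)–(iii). Suppose there is a nonempty bounded set $K_0\subset K$ such that for each $x\in K\setminus K_0$ some $z\in K_0$ satisfies $y(z-x)<0$ for all $y\in T(x)$. Then $S_V\ne\emptyset$.*

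*Proof.* Take a closed ball $B_r$ whose interior contains $K_0$, and also an interior point of $K$ if there is one. Theorem 3.1 gives a pair $(\hat x,\hat y)$ solving (V) on $K\cap B_r$. The last hypothesis forces $\hat x\in K_0$. For $z\in K$ and small $\tau>0$ we then have $\hat x+\tau(z-\hat x)\in K\cap B_r$. Hence $\hat y(z-\hat x)\not<0$. $\square$

## 4. Existence of solutions in case of finite-dimensional domains

For $C=\mathbb R^m_+$ with $m\ge3$, no functional satisfies (3). The next proof uses all of $B$ at once.

**Theorem 4.1.** *Let $\dim X<\infty$, let $K$ be compact and convex, and assume (i)–(iii). Suppose that every segment contained in $S_W$ has a point at which $T:K\to2^{L(X,Z)}$ is u.s.c. Then $S_V\ne\emptyset$.*

*Proof.* Suppose that $S_V=\emptyset$. Working in the affine hull of $K$, we may assume that $\operatorname{int}K\ne\emptyset$. The values of $T$ are norm compact, since $\dim X<\infty$. For $x\in K$ put
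$$N(x)=\{z\in\operatorname{int}K:\ T(x)(z-x)\cap C=\emptyset\}.$$
Clearly $x\notin N(x)$. We show that $N$ has nonempty contractible values and an open graph. Theorem 2.6 then gives a continuous self-map of $K$ without a fixed point, contrary to Brouwer's theorem.

*Step 1. The values.* Fix $x\in K$ and put
$$h(u,z)=\max_{y\in T(x)}\langle u,y(z-x)\rangle.$$
This function is continuous on $B\times K$ and convex in each variable. By separation, a point $z\in\operatorname{int}K$ lies in $N(x)$ exactly when $h(u,z)<0$ for some $u\in B$. By Theorem 2.5 and (2), each $u\in B$ admits a point $z\in K$ with $h(u,z)<0$. By continuity, this point can be taken in $\operatorname{int}K$.

Partitions of unity therefore give continuous maps $\varphi:B\to N(x)$ and $\psi:N(x)\to B$ with
$$h(u,\varphi(u))<0,\qquad h(\psi(z),z)<0.$$
The convex function $h(\psi(z),\cdot)$ is negative at $z$ and at $\varphi(\psi(z))$, and hence between them. So the identity of $N(x)$ is homotopic in $N(x)$ to $\varphi\circ\psi$. Since $B$ is convex, $N(x)$ is contractible.

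*Step 2. The graph.* Suppose that $z\in N(x)$ and $(x_k,z_k)\to(x,z)$, where $x_k\in K$ and $z_k\in\operatorname{int}K\setminus N(x_k)$. Put $v=z-x$ and $v_k=z_k-x_k$. By (ii), for all small $t>0$ the point $w=x+tv\in\operatorname{int}K$ satisfies
$$T(w)v\cap C=\emptyset. \tag{5}$$
By hypothesis, we can choose such a $t$ so that either $T$ is u.s.c. at $w$ or $w\notin S_W$.

Put $w_k=x_k+tv_k$. Proposition 2.3 gives $y_k\in T(w_k)$ with $y_kv_k\in C$. If $T$ is u.s.c. at $w$, then a cluster point of $(y_k)$ contradicts (5).

Let $w\notin S_W$. Then the open cone $\{q:T(w)q\subset\operatorname{int}C\}$ is nonempty, so it contains a basis $q_1,\dots,q_n$ of $X$. By (ii), for some small $\tau>0$ the points $p_i=w-\tau q_i$ lie in $K$ and satisfy $T(p_i)q_i\subset\operatorname{int}C$. For large $k$, relation (1) applied to $p_i$ and $w_k$ gives $y_k(w_k-p_i)>0$.

Put $q=q_1+\dots+q_n$. Since $w_k-p_i\to\tau q_i$, any sequence $q^{(k)}\to q$ eventually consists of positive combinations of the vectors $w_k-p_i$. For such a sequence, $y_kq^{(k)}>0$ for large $k$.

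Fix $\varepsilon>0$, put $v'=v+\varepsilon q$, and take $\delta>0$ with $p=w+\delta v'\in K$. We can write
$$p-w_k=\delta v_k+\delta\varepsilon q^{(k)},\qquad q^{(k)}\to q.$$
So $y_k(p-w_k)>0$ for large $k$. By (1), $T(p)(p-w_k)\subset\operatorname{int}C$, and in the limit $T(w+\delta v')v'\subset C$. Letting $\delta\downarrow0$ shows that $T(w)v'$ meets $C$. Letting $\varepsilon\downarrow0$ then contradicts (5). $\square$

## 5. Nonexistence of solutions in case of infinitely many criteria

**Theorem 5.1.** *Let $X$ be a separable infinite-dimensional Hilbert space, $Z=C[0,1]$, and $C$ the cone of nonnegative functions. There are a norm compact convex set $K\subset X$ and a multifunction $T:K\to2^{L(X,Z)}$ with the following properties.*

*(a) The values of $T$ are nonempty, convex and norm compact, and they lie in one norm compact set of compact operators.*

*(b) $T$ is upper hemicontinuous for the operator norm.*

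*(c) $T$ is $C$-pseudomonotone.*

*(d) The set $S_W=S_M$ is nonempty and contains no segment.*

*(e) $S_V=\emptyset$.*

The operator will be assembled from subgradients of a family of convex functions, which makes it pseudomonotone. If some criterion followed the same function everywhere, a minimizer of that function would be a strong solution. We therefore change the assignment of subgradients to criteria across a curved surface. The resulting discontinuities cannot be detected along segments.

*Proof.* It suffices to find an example with $Z=C(\Omega)$ for a compact metric space $\Omega$. Indeed, compose a function on $\Omega$ with a continuous surjection from the Cantor set onto $\Omega$, and interpolate affinely on the gaps. This is a linear isometry $C(\Omega)\to C[0,1]$ that preserves minima and maxima.

We write $|\cdot|$ for Hilbert norms, $(e_k)_{k\ge1}$ for the unit vectors of $\ell^2$, and $[a]=\min\{1,\max\{0,a\}\}$ for $a\in\mathbb R$.

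*Step 1. The set $K$.* Let $X=\ell^2\times\ell^2\times\mathbb R\times\mathbb R$, with points $z=(\xi,\eta,r,s)$ and vectors $v=(v_\xi,v_\eta,v_r,v_s)$. Put
$$Q=\{\xi\in\ell^2:0\le\xi_k\le4^{-k}\ \forall k\},\qquad q(z)=\tfrac12(|\xi|^2+|\eta|^2),\qquad t(z)=r-q(z),$$
$$K=\{z:\xi,\eta\in Q,\ |s|\le2t(z),\ r\le\tfrac14\},\qquad E=\{z\in K:t(z)=0\}.$$
The set $K$ is compact, and it is convex because $t$ is concave. On $E$ we have $s=0$ and $r=q\le\frac1{15}$.

For $w\in E$ and $z\in K\setminus\{w\}$, the derivative $t'$ satisfies
$$t'(w)(z-w)=t(z)+q(z-w)>0. \tag{6}$$
Hence a segment in $K$ can meet $E$ only at its endpoints. Moreover, along $z_\tau=w+\tau(z-w)$ the ratio $t(z_\tau)/\tau$ has a positive limit as $\tau\downarrow0$.

On $K\setminus E$ define $\zeta=s/t^2-1$. If $s(z)>0$, then $\zeta(z_\tau)\to\infty$. If $s(z)\le0$, then $\zeta(z_\tau)\le-1$. Thus
$$\text{either }\zeta(z_\tau)\ge1\text{ for all small }\tau>0,\quad\text{or }\zeta(z_\tau)\le-1\text{ for all small }\tau>0. \tag{7}$$

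*Step 2. The convex functions.* Let $\beta=(16^{-k})_{k\ge1}$. Put $b_0=0$ and $b_j=2\cdot4^{-j}e_j$ for $j\ge1$, so that $J=\{b_j:j\ge0\}$ is compact. For $\sigma\in[-1,1]$, $k\ge1$ and $b\in J$, define on $K$
$$F^\sigma=t+2q-\langle\beta,\xi\rangle+t^2+\sigma(s-t^2),\qquad F=\max_{|\sigma|\le1}F^\sigma,$$
$$G_k=\sqrt{(2^{-k}\xi_k)^2+9t^2}-3t,\qquad H_{k,b}=F+G_k-\langle b,\eta\rangle.$$
The second derivative of $F^\sigma$ in the direction $v$ is
$$2q(v)\big(1-2(1-\sigma)t\big)+2(1-\sigma)(t'v)^2.$$
It is nonnegative on $K$, where $t\le\frac14$. Each $G_k$ is a convex function of $(\xi_k,t)$ that is nonincreasing in $t$, so it is convex on $K$.

The functions $H_{k,b}$ are thus convex, and they have a common Lipschitz constant. Hence
$$\Delta(z,x)=\inf_{k,b}\big(H_{k,b}(z)-H_{k,b}(x)\big)$$
is continuous on $K\times K$.

Let
$$\Lambda=\overline{\operatorname{co}}\{2^{-k}e_k:k\ge1\}\times[0,3]\subset\ell^2\times\mathbb R.$$
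This compact convex set contains $0$, and its elements $\lambda=(\gamma,\theta)$ satisfy $|\gamma|\le\frac12$. Define $a_z(\sigma,\lambda,b)\in X^*$ by
$$a_z(\sigma,\lambda,b)v=(F^\sigma)'(z)v+\langle\gamma,v_\xi\rangle-\theta\,t'(z)v-\langle b,v_\eta\rangle.$$
This functional is jointly affine in $(\sigma,\lambda,b)$.

For $z\in K\setminus E$ put $\alpha_k=\arctan\big(2^{-k}\xi_k/(3t)\big)$ and
$$g_k(z)=\big(2^{-k}\sin\alpha_k\,e_k,\ 3(1-\cos\alpha_k)\big)\in\Lambda.$$
Let $\Sigma(z)=\{\operatorname{sign}\zeta(z)\}$ if $\zeta(z)\ne0$, and $\Sigma(z)=[-1,1]$ otherwise. For $\sigma\in\Sigma(z)$ we have $F(z)=F^\sigma(z)$. Differentiating $G_k$, we find that
$$a_z(\sigma,g_k(z),b)\ \text{ is a subgradient of }H_{k,b}\text{ on }K\text{ at }z. \tag{8}$$

Let $\Gamma(z)=\overline{\operatorname{co}}\{g_k(z):k\ge1\}$, and let $P_z$ be the metric projection of $\Lambda$ onto $\Gamma(z)$. Since $g_k(z)\to0$ as $k\to\infty$, we have $0\in\Gamma(z)$. The maps $g_k$ are locally Lipschitz on $K\setminus E$, uniformly in $k$. So $\Gamma$ is Hausdorff continuous there, and $P_z\lambda$ is continuous in $z$, uniformly in $\lambda\in\Lambda$.

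For $w\in E$ put
$$\Gamma_w=\overline{\operatorname{co}}\big(\{0\}\cup\{(2^{-k}e_k,3):\xi_k(w)>0\}\big).$$
If $\xi_k(w)>0$, then $g_k(z)\to(2^{-k}e_k,3)$ as $z\to w$ in $K\setminus E$. Consequently,
$$P_z\lambda\to\lambda\quad\text{as }z\to w\text{ in }K\setminus E,\qquad\forall\lambda\in\Gamma_w. \tag{9}$$

*Step 3. A countable cover of $E$.* Define the *type* of $w\in E$ to be $I=\{k:\xi_k(w)>0\}$ if this set is finite, and the symbol $\infty$ otherwise.

For a finite set $I$, let $k(I)$ be the least positive integer outside $I$. Put
$$\Lambda_I=\operatorname{co}\big(\{0\}\cup\{(2^{-k}e_k,3):k\in I\}\big),\qquad d_I=2\cdot16^{k(I)}e_{k(I)},$$
and let $R_I$ be the metric projection of $\Lambda$ onto $\Lambda_I$. For the type $\infty$ put
$$\Lambda_\infty=\{(\gamma,\theta)\in\Lambda:\theta\ge2\},\qquad d_\infty=0,\qquad R_\infty(\gamma,\theta)=(\gamma,3).$$
For every type $I$, let $\nu_I=6(2+|d_I|)$. Then $Q$ is covered by the closed sets
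$$D_{I,j}=\Big\{\eta\in Q:4^j\eta_j\le\frac1{4\nu_I}\Big\}\quad(j\ge1),\qquad D_{I,0}=\Big\{\eta\in Q:4^l\eta_l\ge\frac1{4\nu_I}\ \ \forall l\Big\}.$$

Choose a seminorm $p$ on $\ell^2$ whose kernel is the space of finitely supported sequences. A Hamel basis of the algebraic quotient provides one. Give $X$ the auxiliary norm $\|z\|_*=|z|+p(\xi)$. For integers $i\ge1$ and finite $I$, put
$$E_{I,i}=\{w\in E:\xi_k\ge1/i\text{ for }k\in I,\ \xi_k=0\text{ for }k\notin I\},$$
$$E_{\infty,i}=\{w\in E:p(\xi)\ge1/i\}.$$
For each type $I$, the union $\bigcup_iE_{I,i}$ is the set of points of that type.

The countably many sets $\{w\in E_{I,i}:\eta\in D_{I,j}\}$ are $\|\cdot\|_*$-closed and cover $E$. Enumerate the nonempty ones as $A_1,A_2,\dots$, and let $(I_n,j_n)$ be the indices $(I,j)$ of $A_n$. For $w\in E$, let $n(w)$ be the least $n$ with $w\in A_n$.

For $z\in K\setminus E$ define
$$\omega_n(z)=\Big[2-n\,t(z)-\frac{\operatorname{dist}_*(z,A_n)}{\sqrt{t(z)}}\Big],\qquad\chi_n=\omega_n\prod_{i<n}(1-\omega_i),$$
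$$R^z=\sum_n\chi_n(z)R_{I_n},\qquad b^z=\sum_n\chi_n(z)b_{j_n}.$$
These sums are locally finite, and $\sum_n\chi_n\le1$. The weights are continuous on every segment in $K\setminus E$. The map $R^z:\Lambda\to\Lambda$ is nonexpansive, and $b^z\in\operatorname{co}J$.

Consider $z_\tau=w+\tau(z-w)$ as in Step 1. For $i<n(w)$ we have $\operatorname{dist}_*(w,A_i)>0$, so $\omega_i(z_\tau)=0$ for small $\tau$. For $n=n(w)$ we have $\operatorname{dist}_*(z_\tau,A_n)\le\tau\|z-w\|_*$, while $t(z_\tau)$ is of order $\tau$. So $\omega_n(z_\tau)=1$ for small $\tau$. Therefore, with $n=n(w)$,
$$R^{z_\tau}=R_{I_n},\qquad b^{z_\tau}=b_{j_n}\qquad\text{for all small }\tau>0. \tag{10}$$

*Step 4. The operator; proof of (a) and (b).* Let $\Omega=\Lambda\times J\times\{-1,0,1\}$. A norm continuous map $y:\Omega\to X^*$ defines a compact operator $X\to C(\Omega)$, whose norm is the supremum norm of $y$. We identify the two.

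For $z\in K\setminus E$ and $\sigma\in[-1,1]$, put $\kappa_\pm=[\pm\zeta(z)]$ and
$$y_{z,\sigma}(\lambda,b,0)=a_z(\sigma,\ P_zR^z\lambda,\ b),$$
$$y_{z,\sigma}(\lambda,b,\pm1)=a_z\big(\sigma,\ P_z\lambda,\ (1-\kappa_\pm)b+\kappa_\pm b^z\big).$$
These maps have a common Lipschitz constant in $(\lambda,b)$, and their values lie in one norm compact subset of $X^*$. By the Arzelà–Ascoli theorem, they all belong to a norm compact convex set $\mathcal Y$ of continuous maps $\Omega\to X^*$.

For $z\in K\setminus E$ define
$$T(z)=\{y_{z,\sigma}:\sigma\in\Sigma(z)\}.$$
For $w\in E$, let $T(w)$ be the closed convex hull of all limits of sequences $y_i\in T(w+\tau_i(z-w))$, where $z\in K\setminus\{w\}$ is fixed, $0<\tau_i<1$ and $\tau_i\to0$.

Property (a) follows from the compactness of $\mathcal Y$. On segments in $K\setminus E$, the map $(z,\sigma)\mapsto y_{z,\sigma}$ is continuous and $\Sigma$ is u.s.c. At an endpoint $w\in E$ of a segment, every cluster point of the values along that segment lies in $T(w)$. Since $\mathcal Y$ is compact, (b) follows.

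*Step 5. The values on $E$.* Fix $w\in E$, and put $I=I_{n(w)}$ and $j=j_{n(w)}$. We claim that each $y\in T(w)$ admits $\sigma\in[-1,1]$ such that, for all $\lambda\in\Lambda$ and $b\in J$,
$$y(\lambda,b,0)\in a_w(\sigma,\Lambda_I,b), \tag{11}$$
$$y(\lambda,b,0)=a_w(\sigma,\lambda,b)\quad\text{if }\lambda\in\Gamma_w\text{ and }R_I\lambda=\lambda, \tag{12}$$
$$y(\lambda,b,\pm1)\in a_w\Big(\sigma,\ \Lambda,\ \frac{1\mp\sigma}2\,b+\frac{1\pm\sigma}2\,b_j\Big). \tag{13}$$
The pairs $(y,\sigma)\in\mathcal Y\times[-1,1]$ with these properties form a compact convex set. So it suffices to treat a limit along one segment.

By (7), near $w$ on that segment we have $\Sigma=\{\sigma\}$ for a fixed $\sigma\in\{-1,1\}$, and $\kappa_\pm=(1\pm\sigma)/2$. Now (10) gives (13), and (9) and (10) give (12).

If $I$ is finite, then $\Gamma_w=\Lambda_I$, and (11) follows from (9). If $I=\infty$, then $(0,3)\in\Gamma_w$. Near $w$, the distance from any $(\gamma,3)\in\Lambda$ to $\Gamma(z)$ is then less than $1$. So $P_z(\gamma,3)\in\Lambda_\infty$, which gives (11).

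*Step 6. Proof of (c).* We show that, for $x,z\in K$, $y\in T(x)$ and $y'\in T(z)$,
$$\min_\Omega y(z-x)\ \le\ \Delta(z,x)\ \le\ \min_\Omega y'(z-x). \tag{14}$$
This implies (1).

Consider the right inequality. For $z\notin E$ and $\sigma\in\Sigma(z)$, (8) gives
$$a_z(\sigma,g_k(z),b)(z-x)\ge\Delta(z,x)\qquad(k\ge1,\ b\in J).$$
Every component of $y_{z,\sigma}$ lies in the closed convex hull of these functionals, so the inequality holds for $z\notin E$. It extends to $z\in E$ by the continuity of $\Delta$ and the definition of $T(z)$.

For the left inequality, fix $k$ and $b$. We need a component of $y(z-x)$ that is at most $H_{k,b}(z)-H_{k,b}(x)$.

If $x\notin E$, then at least one of $\kappa_\pm$ vanishes at $x$. By (8), the corresponding component $(g_k(x),b,\pm1)$ has the required property.

Let $x\in E$, and take $I$ and $\sigma$ from Step 5. Since $F(x)=F^\sigma(x)$, we have
$$F(z)-F(x)\ge(F^\sigma)'(x)(z-x).$$
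By (12), it is enough to find $\lambda=(\gamma,\theta)\in\Gamma_x$ with $R_I\lambda=\lambda$ and
$$G_k(z)-G_k(x)\ge\langle\gamma,\xi(z)-\xi(x)\rangle-\theta\,t'(x)(z-x).$$
By (6), $0\le t(z)\le t'(x)(z-x)$. There are two cases.

* If $\xi_k(x)>0$, take $\lambda=(2^{-k}e_k,3)$. This works because $G_k\ge2^{-k}\xi_k-3t$, with equality at $x$.
* If $\xi_k(x)=0$, then $G_k(z)\ge0=G_k(x)$. Take $\lambda=(0,0)$ when $I$ is finite, and $\lambda=(0,3)$ when $I=\infty$.

This proves (14).

*Step 7. Proof of (d).* Let $w$ minimize $H_{1,b_0}$ on $K$. Then $\Delta(w,x)\le0$ for every $x\in K$. By (14), $y(x-w)\not<0$ for all $y\in T(x)$. Thus $w\in S_M=S_W$.

Now let $z=(\xi,\eta,r,s)\in K\setminus E$, and put $t=t(z)>0$. Let $x\in E$ have the same coordinate $\eta$, and
$$\xi_k(x)=\max\{\xi_k-3\cdot2^kt,\ 0\}.$$
Then $q(x)\le q(z)$ and $G_k(x)=\max\{2^{-k}\xi_k-3t,0\}\le G_k(z)$. Therefore
$$\Delta(z,x)\ge t-3t\sum_{k\ge1}8^{-k}=\tfrac47t>0.$$
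By (14), $y(x-z)<0$ for every $y\in T(z)$. Hence $S_W\subset E$, and $E$ contains no segment.

*Step 8. Proof of (e).* Since $S_V\subset S_W\subset E$, fix $w=(\xi,\eta,r,0)\in E$ and $y\in T(w)$. Take $I$, $j$ and $\sigma$ from Step 5. We seek a vector $v$ with $yv<0$ and $w+\tau v\in K$ for small $\tau>0$.

We prescribe $v_\xi$, $v_\eta$ and $v_s$, and choose $v_r$ so that $t'(w)v=1$. Then $w+\tau v\in K$ for small $\tau>0$, provided that $|v_s|<2$ and that $v_\xi$ and $v_\eta$ are feasible directions for $Q$ at $\xi$ and $\eta$. Moreover,
$$a_w(\sigma,(\gamma,\theta),b)v=\phi(\gamma,\theta)+\sigma v_s+\langle2\eta-b,v_\eta\rangle, \tag{15}$$
where
$$\phi(\gamma,\theta)=1-\theta+\langle2\xi-\beta+\gamma,v_\xi\rangle.$$

Suppose first that $|\sigma|\ge\frac23$. Take $v_\xi=v_\eta=0$ and $v_s=-\frac74\operatorname{sign}\sigma$. By (11), (13) and (15), every component of $yv$ is at most $1-\frac76<0$.

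Suppose now that $|\sigma|<\frac23$. Take $v_s=0$ and $v_\xi=d_I$. This direction is feasible, since $\xi_{k(I)}=0$ when $I$ is finite. For finite $I$ we have $\phi=-1-\theta+\langle\gamma,d_I\rangle$, and $\langle\gamma,d_I\rangle=0$ on $\Lambda_I$. For $I=\infty$ we have $\phi=1-\theta$. In both cases,
$$\phi\le-1\ \text{ on }\Lambda_I,\qquad\phi\le1+|d_I|\ \text{ on }\Lambda. \tag{16}$$

Next we choose a feasible $v_\eta$ such that
$$\langle2\eta-b,v_\eta\rangle\le\tfrac12\quad\forall b\in J,\qquad\langle2\eta-b_j,v_\eta\rangle\le-\nu_I. \tag{17}$$
Recall that $\eta\in D_{I,j}$.

* If $j\ge1$, take $v_\eta=\nu_I4^je_j$. It is feasible because $\eta_j<4^{-j}$. We have $\langle2\eta,v_\eta\rangle\le\frac12$ and $\langle b_j,v_\eta\rangle=2\nu_I$, while $\langle b,v_\eta\rangle=0$ for the other $b\in J$. This gives (17).
* If $j=0$, take $v_\eta=-\sum_{l\le m}4^le_l$. It is feasible because every $\eta_l$ is positive. For all $b\in J$ we have $\langle2\eta-b,v_\eta\rangle\le2-m/(2\nu_I)$. This gives (17) for large $m$.

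By (11) and (15)–(17), the components $(\lambda,b,0)$ of $yv$ are at most $-\frac12$. In (13), the vector $b_j$ has weight at least $\frac16$. So the components $(\lambda,b,\pm1)$ are at most
$$1+|d_I|+\tfrac12-\tfrac16\nu_I=-\tfrac12.$$
Thus $yv<0$. Since $w\in E$ and $y\in T(w)$ were arbitrary, $S_V=\emptyset$. $\square$

Property (d) shows that Theorem 4.1 does not extend to infinite-dimensional $X$. By Theorem 2.4 and (2), no scalarization $u\circ T$ with $u\in B$ is quasimonotone in this example. So, for general cones, star-pseudomonotonicity cannot be replaced by $C$-pseudomonotonicity in existence theorems for strong solutions with upper hemicontinuous operators.
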